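# Universality of Stable Local Efficiency with One Nonconvex Objective

Claude

*Autonomous unpublished manuscript*

**Abstract** Sadeghi and Mirdehghan extended tilt stability to multiobjective optimization. For strongly convex quadratic objectives, their results reduce stability to a linear feasibility test. We show that no comparable theory survives if a single objective is exempted from convexity. Our problems are unconstrained and quadratic, with one concave objective and arbitrarily many strongly convex ones. We prove that every closed symmetric semialgebraic cone other than the origin occurs, in suitable coordinates, as the obstruction to a linear response of the strictly efficient solutions to a tilt. Consequently, the stability constant can be doubly exponential in the dimension, even with bounded integer data, and in dimension nine the smallest stable subfamily of objectives can be arbitrarily large. Moreover, deciding stability is hard for the third level ∀∃∀ℝ of the real polynomial hierarchy. It is complete for this level when stability is required on all sufficiently small balls.

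## 1 Introduction

A local minimizer is tilt-stable if it moves in a unique and Lipschitzian way under small linear perturbations of the objective. The notion is due to Poliquin and Rockafellar [1], and second-order characterizations are available for many classes of scalar problems [1-3]. Linear perturbations of convex multiobjective problems are studied in [4].

Sadeghi and Mirdehghan [5] defined stable locally efficient points, which generalize tilt-stable minimizers to several objectives. They characterized these points when each objective is linear or has a positive definite Hessian [5, Propositions 3.10 and 3.14-3.16]. They also proved that stability for a subfamily of the objectives implies stability for the whole family [5, Proposition 3.7]. Their Example 3.4 shows that one of their criteria fails under weaker hypotheses, but it leaves open whether a better criterion exists.

We show that one concave objective among strongly convex quadratic ones produces the full complexity that the definition allows. The main result, Proposition 3.1, builds a prescribed semialgebraic cone into such a problem. It has three consequences.

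1. For each $n\ge9$ there is a stable point in $\mathbb R^n$ whose stability constant exceeds $2^{2^{n-9}}-1$, although all Hessian eigenvalues have absolute value between 2 and 10. If all the eigenvalues were positive, the constant $1/2$ would suffice.
2. In $\mathbb R^9$, stability may require arbitrarily many of the objectives. In the strongly convex case, $n+1$ of them suffice.
3. Deciding stability is ∀∃∀ℝ-hard when the numbers of variables and objectives are part of the input. This holds even if the point is known to be locally strictly efficient.

Under the local reading of the definition explained in Remark 2.1, we also prove a doubly exponential upper bound and membership in ∀∃∀ℝ for all polynomial objectives.

The closest complexity results known to us concern local minimality in scalar optimization [6, 7] and the Hausdorff distance of semialgebraic sets, which is complete for the second level of the real hierarchy [8, 9]. Our reduction starts from a complete problem of Schaefer and Štefankovič [9]. We borrow two standard devices. Collecting all nonconvexity in one concave function comes from d.c. programming [10]. Producing very small numbers by repeated squaring, and using them to remove "sufficiently small" quantifiers, follows [8, 9, 11]. The difficulty specific to the definition in [5] is that it quantifies over all linear perturbations of all objectives. These include perturbations that damage the objectives used for the encoding.

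*Organization of the article.* Section 2 collects the definitions and the cited results. Section 3 contains the construction, the two examples and the complexity classification. Section 4 lists the questions that remain.

## 2 Preliminaries

Vector norms are Euclidean, and $\|A\|$ is the largest norm of a row of the matrix $A$. We write $x\leqq y$ and $x<y$ for the componentwise weak and strict inequalities. All objectives are polynomials on $\mathbb R^n$.

### 2.1 Some Basics of Stable Local Efficiency

For $F:\mathbb R^n\to\mathbb R^p$, a point $\bar x$, a radius $\delta>0$ and a $p\times n$ matrix $A$, consider the problem

$$P_\delta(A):\qquad \min\ F(x)-Ax\quad\text{s.t.}\quad \|x-\bar x\|\le\delta .$$

We call $x$ a *rival* of $\hat x$ for $A$ if $x\ne\hat x$ and $F(x)-Ax\leqq F(\hat x)-A\hat x$. A feasible point $\hat x$ is *strictly efficient* if it has no feasible rival. It is *weakly efficient* if no feasible $x$ satisfies $F(x)-Ax<F(\hat x)-A\hat x$.

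**Definition 2.1** (cf. [5, Definition 3.1]) A triple $(\delta,\epsilon,\gamma)$ of positive numbers is *admissible* at $\bar x$ if the following conditions hold.

a) The point $\bar x$ is strictly efficient for $P_\delta(0)$. Whenever $\|A\|<\epsilon$, problem $P_\delta(A)$ has a strictly efficient solution $x$ with $\|x-\bar x\|\le\gamma\|A\|$.

b) Whenever $\|A_1\|,\|A_2\|<\epsilon$, problems $P_\delta(A_1)$ and $P_\delta(A_2)$ have strictly efficient solutions $x_1$ and $x_2$ with $\|x_1-x_2\|\le\gamma\|A_1-A_2\|$.

The point $\bar x$ is *stable* if every sufficiently small $\delta>0$ belongs to an admissible triple.

*Remark 2.1* The definition in [5] has a third condition, on objective values, which is automatic for locally Lipschitzian objectives [5, Propositions 3.3 and 3.4]. It also asks for only one radius $\delta$, which is then treated as one that may be decreased freely [5, Proposition 3.2]. We have made this locality part of the definition. Our lower bounds hold under both readings, because our unstable points have no admissible triple at all. Only the upper bounds in Proposition 3.2, and hence the membership assertion of Proposition 3.3, use the local reading.

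For comparison we record the quadratic case of [5, Propositions 3.11 and 3.16], with explicit constants.

**Proposition 2.1** *Let every $f_i$ be quadratic, with Hessian eigenvalues at least $\mu>0$. Then $\bar x$ is stable if and only if $0\in\operatorname{conv}\{\nabla f_i(\bar x)\}$. In that case one can take $\gamma=1/\mu$, and $\bar x$ is stable for a subfamily of at most $n+1$ objectives.*

*Proof* The condition is necessary for local weak efficiency by Gordan's theorem. Conversely, let $\sum_i\lambda_i\nabla f_i(\bar x)=0$ be a convex combination. By Carathéodory's theorem we may assume that at most $n+1$ weights are positive. Put $H=\sum_i\lambda_i\nabla^2f_i$. The weighted sum of the perturbed objectives has the unique minimizer $\bar x+H^{-1}A^{T}\lambda$. This point is therefore strictly efficient for small $A$, and it depends on $A$ with Lipschitz constant $1/\mu$. □

### 2.2 Some Basics of Real Algebraic Complexity

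Polynomials are encoded as sums of monomials, with coefficients in binary and exponents in unary. The class ∀∃∀ℝ consists of the decision problems that reduce in polynomial time to the truth of a prenex sentence over the reals with quantifier blocks ∀, ∃, ∀. The complementary problems form the class ∃∀∃ℝ. These classes contain $\Pi_3^p$ and $\Sigma_3^p$, respectively. We use three known results.

**Proposition 2.2** ([9, Section 2.3]; see also [12, (L17)]) *It is ∀∃∀ℝ-complete to decide, for a polynomial $P$ with integer coefficients, whether*

$$\forall\alpha\in[-1,1]^l\ \ \exists\beta\in[-1,1]^l\ \ \forall\zeta\in[-1,1]^l:\quad P(\alpha,\beta,\zeta)>0. \tag{1}$$

**Proposition 2.3** (a consequence of [13, Theorem 14.16]) *There is an absolute integer $c_0$ with the following property. Every prenex formula of length $L\ge2$, with three quantifier blocks and two free variables, is equivalent to a quantifier-free formula whose polynomials have degree at most $B=2^{L^{c_0}}$ and integer coefficients of absolute value at most $2^B$.*

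**Proposition 2.4** ([14, Theorem 2.7.2]) *Every closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities.*

## 3 Stability in the Presence of One Nonconvex Objective

We first describe the cones to be realized. Fix $k,l\ge1$ and put $r=k+l$. For a vector $\eta$ with at least $r$ coordinates, let $\pi\eta=(\eta_1,\dots,\eta_r)$.

**Definition 3.1** A *quadratic system* is a list $q_1,\dots,q_m$ of polynomials of degree at most two on $\mathbb R^N$, $N\ge r$, such that the set $V=\{\eta: q_i(\eta)\le0\ \forall i\}$ is nonempty and

$$V\subseteq[-1,1]^N,\qquad \|\pi\eta\|=1\ \text{ and }\ \eta_r\ge0\quad\forall\eta\in V. \tag{2}$$

Its *cone* is $Z=\{\lambda\,\pi\eta:\lambda\in\mathbb R,\ \eta\in V\}\subseteq\mathbb R^k\times\mathbb R^l$.

**Lemma 3.1** *1. Let $V_0\ne\emptyset$ satisfy (2) and be defined by finitely many polynomial equations and nonstrict inequalities. Then there is a quadratic system with $\pi V=\pi V_0$. For integer data it has integer coefficients and is computable in polynomial time.*

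*2. Every closed semialgebraic set $Z\subseteq\mathbb R^r$ that is a nonempty union of lines through the origin is the cone of a quadratic system.*

*Proof* 1. Write each monomial as a product of variables. Introduce a new variable for each initial part of this product, defined by one quadratic equation. The new variables take values in $[-1,1]$, and the original conditions become linear. Finally, replace each equation by two inequalities.

2. By Proposition 2.4, the set $\{c\in Z:\|c\|=1,\ c_r\ge0\}$ has the form $\bigcup_i\{c:P_{ij}(c)\le0\ \forall j\}$. Apply part 1 to the set of pairs $(c,\xi)$ with $\xi_i\ge0$, $\sum_i\xi_i=1$ and $\xi_iP_{ij}(c)\le0$ for all $i,j$. □

We now associate a multiobjective problem with a quadratic system. The variable is

$$x=(t,s,w,y,u,v,z)\in\mathbb R^n,\qquad n=N+l+5,$$

where $y\in\mathbb R^N$, $u=(u_{k+1},\dots,u_r)\in\mathbb R^l$, and the other entries are scalars. We set $u_j=0$ for $j\le k$. Let $Q_i(s,y)=s^2q_i(y/s)$, which is a quadratic form. Let $\mathcal G$ be the following list of polynomials:

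$$0,\qquad \pm(s-t^2),\qquad \pm(w-s^2),\qquad \pm v,\qquad \pm u_j\ \ (k<j\le r), \tag{3}$$

$$\pm y_j-2s\ \ (1\le j\le N),\qquad Q_i(s,y)\ \ (1\le i\le m), \tag{4}$$

$$g_j^\pm=\pm(wy_j-tu_j)\ \ (1\le j\le r),\qquad g_0=s(v-w). \tag{5}$$

Put $\psi(x)=\|x\|^2-2z$. The components of $F$ are

$$f_*=-M\psi,\qquad f_g=M\psi+g-w^2\quad(g\in\mathcal G), \tag{6}$$

where $M$ is any positive integer for which all $f_g$ are strongly convex. It suffices that $M$ exceed the sum of the absolute values of the coefficients of each $g-w^2$. Thus $f_*$ is the only nonconvex objective. The reference point is $\bar x=0$.

Let $A$ be a perturbation matrix with rows $A_*$ and $A_g$. Denote by $b_g$ the entry of $A_g+A_*$ in the column of $t$, and define

$$c_j(A)=\tfrac12\big(b_{g_j^+}-b_{g_j^-}\big),\qquad h_j(A)=\tfrac12\big(b_{g_j^+}+b_{g_j^-}\big)\quad(1\le j\le r),\qquad h_0(A)=b_{g_0}.$$

These are linear functions of $A$, each of absolute value at most $2\|A\|$. For $a\in\mathbb R^k$, let $A^a$ be the matrix with entry $\pm a_j$ in the row of $g_j^\pm$ and the column of $t$, for $j\le k$, and with all other entries zero. Then $c(A^a)=(a,0)$ and $h(A^a)=0$.

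The construction can be read as follows. The lists (3) and (4) force a rival to keep $u$ and $v$ almost fixed and to satisfy $s\approx t^2$, $w\approx t^4$ and $y\approx t^2\eta$ for some $\eta\in V$. Under the perturbation $A^a$, the pairs $g_j^\pm$ then require $t^5\pi\eta\approx(a,u)$. The polynomial $g_0$ serves to control the entries of $A$ outside the column of $t$.

The first step shows that responses lying in $Z$ are dominated.

**Lemma 3.2** *Let $a\ne0$, $\Gamma>0$ and $\delta>0$. For all sufficiently small $\mu>0$, no point $\hat x$ with $\|\hat x\|\le\Gamma\mu$ and $(\mu a,\hat u)\in Z$ is weakly efficient for $P_\delta(\mu A^a)$.*

*Proof* All estimates are uniform in $\hat x$ as $\mu\downarrow0$. Write $(\mu a,\hat u)=\lambda\,\pi\eta$ with $\eta\in V$. Then $\mu\|a\|\le|\lambda|\le\mu(\|a\|+\Gamma)$. Let $t_0$ be the real fifth root of $\lambda$. For $t$ between $t_0/2$ and $2t_0$, put

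$$s=t^2+\hat s-\hat t^{\,2},\qquad w=s^2+\hat w-\hat s^2 .$$

Since $\|\hat x\|=O(|t|^5)$, we have $s=t^2(1+o(1))$, $w=t^4(1+o(1))$ and $sw/(t-\hat t)=t^5(1+o(1))$. By the intermediate value theorem, we can fix $t$ such that

$$sw=\lambda(t-\hat t). \tag{7}$$

Put $y=s\eta$, $u=\hat u$ and $v=\hat v$. Choose $z=o(1)$ so that $M(\psi(x)-\psi(\hat x))=w^2/2$. This is possible because the equation has the form $z^2-2z=o(1)$. The resulting point $x$ tends to $0$, so it is feasible.

Let $D_g=g(x)-g(\hat x)-b_g(t-\hat t)$, where $b_g$ is computed from $\mu A^a$. We claim that $D_g\le O(\mu^2)$ for every $g\in\mathcal G$.

- For the polynomials in (3), $D_g=0$.
- For $g=\pm y_j-2s$, we have $D_g\le-s+O(\mu)<0$.
- For $g=Q_i$, we have $D_g=s^2q_i(\eta)-Q_i(\hat s,\hat y)\le O(\mu^2)$.
- For $g=g_j^\pm$, equation (7) gives $D_g=\pm\big(sw\eta_j-\lambda\eta_j(t-\hat t)-\hat w\hat y_j\big)=O(\mu^2)$.
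- For $g=g_0$, we have $g(x)=s(\hat v-w)<0$ and $g(\hat x)=O(\mu^2)$.

In passing from $\hat x$ to $x$, the objective $f_*$, which is not perturbed, changes by $-w^2/2$. The perturbed objective $f_g$ changes by

$$w^2/2+D_g-w^2+\hat w^2\le-w^2/2+O(\mu^2).$$

Since $w^2$ has exact order $\mu^{8/5}$, all these changes are negative for small $\mu$. □

The next lemma goes in the opposite direction and applies to arbitrary perturbation matrices.

**Lemma 3.3** *There is $C\ge1$ such that for every $\kappa\in(0,1]$ there is $\theta>0$ with the following property. Let $\|A\|\le\nu\le\theta$. Let $\hat x$ vanish outside its entries $\hat u$ and $\hat v$, and let $x$ be a rival of $\hat x$ for $A$, where $\|x\|,\|\hat x\|\le\theta$. Then $t\ne0$. Moreover, with $\sigma=\operatorname{sign}t$ and $\tau=|t|^5$, there is $\eta\in V$ such that*

$$|\sigma\tau\eta_j-c_j(A)-\hat u_j|\le\sigma h_j(A)+\kappa\tau+C(\nu|t|+\nu^2),\qquad 1\le j\le r, \tag{8}$$

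$$\hat v\,|t|\le\tau+\sigma h_0(A)+\kappa\tau+C(\nu|t|+\nu^2+|\hat v|\nu). \tag{9}$$

*Proof* The constants in $O(\cdot)$ depend only on $F$, and not on $\kappa$. The number $\theta\le1$ will be decreased finitely many times, depending on $F$ and $\kappa$. Let $d=x-\hat x$, and let $d'$ be $d$ without its entry $t$.

*Step 1: the size of the entries.* Adding the inequalities for $f_g$ and $f_*$ gives

$$g(x)-g(\hat x)\le w^2+(A_g+A_*)d\le E,\qquad E:=w^2+2\nu\|d\|. \tag{10}$$

For the polynomials in (3) and (4), this yields

$$|s-t^2|,\ |w-s^2|,\ |u_j-\hat u_j|,\ |v-\hat v|\le E,\qquad |y_j|\le2s+E,\qquad Q_i(s,y)\le E. \tag{11}$$

The inequalities for $f_*$ and for $f_g$ with $g=0$ give $|\psi(x)-\psi(\hat x)|\le E$. We have

$$\psi(x)-\psi(\hat x)=\|d\|^2+2\langle\hat x,d\rangle-2z,$$

and $\langle\hat x,d\rangle=O(E)$ by (11). Hence $z=O(\|d\|^2+E)$. Together with (11), this gives $\|d'\|=O(\|d\|^2+\nu\|d\|)$. For small $\theta$ we obtain $\|d'\|\le\|d\|/2$, and so

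$$t\ne0,\qquad\|d\|\le2|t|,\qquad\|d'\|=O(t^2+\nu|t|).$$

It follows that $|w|\le s^2+w^2+4\nu|t|=O(t^4+\nu|t|)$. Put

$$e=t^8+\nu|t|,\qquad R=|t|^7+\nu|t|+\nu^2 .$$

Then $E=O(e)$, $e\le R$ and $e^2=O(|t|R)$. Now (11) and the first inequality in (10) give

$$s=t^2+O(e),\quad w=t^4+O(e),\quad y=O(t^2+e),\quad u=\hat u+O(e),\quad v=\hat v+O(e), \tag{12}$$

$$g(x)-g(\hat x)\le b_gt+O(|t|R)\qquad(g\in\mathcal G). \tag{13}$$

*Step 2: the choice of $\eta$.* We show that some $\eta\in V$ satisfies

$$t^4|y_j-t^2\eta_j|\le\tfrac\kappa2t^6+\nu t^2\qquad(1\le j\le r). \tag{14}$$

As $\beta\downarrow0$, the compact sets

$$Y_\beta=\{(s',y'):|s'-1|\le\beta,\ \ |y_j'|\le2s'+\beta\ \forall j,\ \ Q_i(s',y')\le\beta\ \forall i\}$$

decrease to $\{1\}\times V$. Fix $\beta\in(0,1)$ such that $\operatorname{dist}(y',V)\le\kappa/2$ on $Y_\beta$.

If $E\le\beta t^4$, then $(s,y)/t^2\in Y_\beta$ by (11), and (14) follows. Otherwise $\beta t^4<E=O(t^8+\nu|t|)$, so $\beta|t|^3=O(\nu)$ for small $\theta$. In this case, for any $\eta\in V$, the left side of (14) is

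$$O(t^6+\nu|t|^5)=O(\nu|t|^3/\beta).$$

This is at most $\nu t^2$ for small $\theta$, which proves (14).

*Step 3: the polynomials in (5).* They all vanish at $\hat x$. By (12),

$$g_j^\pm(x)=\pm(t^4y_j-t\hat u_j)+O(|t|R).$$

Since $b_{g_j^\pm}=h_j(A)\pm c_j(A)$, relations (13) and (14) give

$$\big|t^6\eta_j-t\big(c_j(A)+\hat u_j\big)\big|\le h_j(A)\,t+\tfrac\kappa2t^6+O(|t|R).$$

Likewise, (12) gives $g_0(x)=\hat vt^2-t^6+O(|t|R+|\hat v|\nu|t|)$, and therefore

$$\hat vt^2\le t^6+h_0(A)\,t+O(|t|R+|\hat v|\nu|t|).$$

Divide the last two displayed inequalities by $|t|$. For small $\theta$ the terms $O(|t|^7)$ are at most $\kappa\tau/2$, and we obtain (8) and (9). □

Motivated by (8) and (9), for $\kappa\ge0$, $c\in\mathbb R^r$ and $h=(h_0,\dots,h_r)$ we consider the system

$$S_\kappa(c,h):\qquad|\sigma\tau\eta_j-c_j|\le\sigma h_j+\kappa(\tau+1)\ \ (1\le j\le r),\qquad \tau+\sigma h_0+\kappa(\tau+1)\ge0,$$

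in the unknowns $\sigma\in\{-1,1\}$, $\tau\ge0$ and $\eta\in V$. Note that $\sum_{j\le r}|\eta_j|\ge1$. Summing the first $r$ inequalities therefore shows that, for $\kappa\le1/(2r)$, every solution satisfies

$$\tau\le1+2\sum_{j=1}^r(|c_j|+|h_j|). \tag{15}$$

The property of $Z$ that governs stability is

$$\forall a\in\mathbb R^k\setminus\{0\}\ \ \exists u\in\mathbb R^l:\quad(a,u)\notin Z. \tag{H}$$

**Lemma 3.4** *1. If $S_0(c,h)$ has no solution, then neither has $S_\kappa(\tilde c,\tilde h)$ for all $(\kappa,\tilde c,\tilde h)$ near $(0,c,h)$ with $\kappa\geq 0$.*

*2. Suppose that (H) holds. Then there are $\kappa\in(0,1/(2r)]$ and a finite set $U\subset\mathbb R^l$ with the following property: for every unit vector $(a,h)\in\mathbb R^k\times\mathbb R^{r+1}$ there is $u\in U$ such that $S_\kappa((a,u),h)$ has no solution.*

*Proof* 1. Otherwise there is a sequence of solvable systems whose data tend to $(0,c,h)$. By (15) and the compactness of $V$, a subsequence of their solutions converges to a solution of $S_0(c,h)$.

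2. By part 1 and the compactness of the unit sphere, it suffices to find, for each $(a,h)\ne0$, a vector $u$ such that $S_0((a,u),h)$ has no solution. There are three cases.

Suppose that $h_j\ne0$ for some $j\ge1$. Every solution then has $\sigma=\operatorname{sign}h_j$. Take $u_r=-(|h_r|+1)\operatorname{sign}h_j$. Since $\eta_r\ge0$, we get $|\sigma\tau\eta_r-u_r|\ge|h_r|+1$, which violates the $r$th inequality.

Suppose that $h_1=\dots=h_r=0$ and $a\ne0$. A solution would give $(a,u)=\sigma\tau\,\pi\eta\in Z$. So we take $u$ from (H).

Finally, suppose that $h_1=\dots=h_r=0$ and $a=0$, so that $h_0\ne0$. Take $u=(0,\dots,0,-h_0/2)$. The equation $\sigma\tau\,\pi\eta=(0,u)$ and (2) force $\tau=|h_0|/2$ and $\sigma=-\operatorname{sign}h_0$. Then $\tau+\sigma h_0<0$, which violates the last inequality. □

We can now prove the main result.

**Proposition 3.1** *Let $Z$ be the cone of a quadratic system, and let $F$ be given by (6).*

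1. *The origin is strictly efficient for $P_\delta(0)$ for all small $\delta>0$.*
2. *Let $a\ne0$ and $u\in\mathbb R^l$. Then $(a,u)\notin Z$ if and only if there are $\delta>0$ and a vector $x$ with $u$-block $u$ such that $\mu x$ is strictly efficient for $P_\delta(\mu A^a)$ for all small $\mu>0$.*
3. *If (H) holds, the origin is stable. If (H) fails, condition a) of Definition 2.1 fails for every triple, even with "strictly efficient" replaced by "weakly efficient".*

*Proof* 1. Apply Lemma 3.3 with $\kappa=1/(2r)$, $A=0$, $\nu=0$ and $\hat x=0$. A rival in the ball of radius $\theta$ would give $|\eta_j|\le1/(2r)$ for all $j\le r$, contrary to (2).

2. If $(a,u)\in Z$, Lemma 3.2 excludes such $\delta$ and $x$. Let $(a,u)\notin Z$. Then $S_0((a,u),0)$ has no solution, so $S_\kappa((a,u),0)$ has none for some $\kappa\in(0,1]$. Take $\theta$ from Lemma 3.3, and choose $\delta\le\theta$ with $2C\|a\|\delta\le\kappa$. Let $x$ vanish outside its block $u$, and put $\nu=\mu\|a\|$. For small $\mu$, a feasible rival of $\mu x$ would give, by (8),

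$$|\sigma\tau\eta_j-\mu(a,u)_j|\le\kappa(\tau+\mu)\qquad(1\le j\le r).$$

Then $(\sigma,\tau/\mu,\eta)$ would solve $S_\kappa((a,u),0)$, a contradiction.

3. If (H) fails, there is $a\ne0$ with $\{\mu a\}\times\mathbb R^l\subseteq Z$ for all $\mu>0$. Lemma 3.2 then gives the second assertion.

Suppose that (H) holds. Take $\kappa$ and $U$ from Lemma 3.4. Take $C$ and $\theta$ from Lemma 3.3, applied with $\kappa/2$, and decrease $\theta$ so that part 1 holds for all $\delta\le\theta$. Put $K=C+4C/\kappa$. For a small matrix $A\ne0$, write $c(A)=(a,a')\in\mathbb R^k\times\mathbb R^l$ and $h=h(A)$, and put

$$\nu=2\|A\|,\qquad\rho=\rho(A)=\max\{\|(a,h)\|,\ \|A\|^{3/2}\}\le4r\|A\|.$$

Define $u^*\in\mathbb R^l$ as follows.

- *Case I:* $\rho=\|(a,h)\|$. Choose $u^*\in\rho U$ such that $S_\kappa\big((a,u^*)/\rho,\,h/\rho\big)$ has no solution.
- *Case II:* $\rho>\|(a,h)\|$. Put $u^*=(0,\dots,0,3\rho)$.

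Let $\hat x(A)$ be the point with $\hat u=u^*-a'$, $\hat v=K\nu$ and all other entries zero. Then $\|u^*\|=O(\rho)$ and $\|\hat x(A)\|=O(\|A\|)$, with constants independent of $A$. We claim that, for all sufficiently small $A\ne0$,

$$\hat x(A)\ \text{ is strictly efficient for }P_\theta(\tilde A)\ \text{ whenever }\ \|\tilde A-A\|\le\kappa\rho(A)/16. \tag{16}$$

Suppose that $\hat x(A)$ has a feasible rival for such a matrix $\tilde A$. We have $\|\tilde A\|\le\nu$, and each $c_j$ and $h_j$ changes by at most $\kappa\rho/8$ between $A$ and $\tilde A$. Since $\rho\ge\|A\|^{3/2}$, we also have $C(1+K)\nu^2\le\kappa\rho/4$ for small $A$. With $c^*=(a,u^*)$, Lemma 3.3 gives

$$|\sigma\tau\eta_j-c_j^*|\le\sigma h_j+\tfrac\kappa2(\tau+\rho)+C\nu|t|\qquad(1\le j\le r), \tag{17}$$

$$(K-C)\nu|t|\le\tau+\sigma h_0+\tfrac\kappa2(\tau+\rho). \tag{18}$$

The right side of (18) is at most $2(\tau+\rho)$. By the choice of $K$,

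$$C\nu|t|\le\tfrac\kappa2(\tau+\rho). \tag{19}$$

Relations (17)-(19) show that $(\sigma,\tau/\rho,\eta)$ solves $S_\kappa(c^*/\rho,h/\rho)$. In Case I this contradicts the choice of $u^*$.

In Case II we have $\rho=\|A\|^{3/2}$. Since $\kappa\le1/4$, the $r$th inequality of the system gives $3\rho-\tau\le\rho+(\tau+\rho)/4$, and hence $\tau\ge\rho$. Also, (15) gives $\tau\le(8r+1)\rho$. By (19),

$$2\|A\|^{13/10}=\nu\rho^{1/5}\le\nu|t|\le\tau+\rho\le(8r+2)\|A\|^{3/2}.$$

This is impossible for small $A$, and (16) is proved. By part 1, (16) also holds for $A=0$ if we put $\hat x(0)=0$, $\rho(0)=0$ and $u^*=0$.

Fix $\delta\le\theta$, and take $\epsilon$ so small that (16) holds and $\|\hat x(A)\|\le\delta$ whenever $\|A\|<\epsilon$. Then (16) remains true with $P_\delta$ in place of $P_\theta$. Taking $\tilde A=A$ gives condition a).

For condition b), we may assume that $\rho(A_1)\ge\rho(A_2)$. If $\|A_1-A_2\|\le\kappa\rho(A_1)/16$, take $x_1=x_2=\hat x(A_1)$. Otherwise take $x_i=\hat x(A_i)$. The quantities $a'$ and $K\nu$ are Lipschitzian in $A$, and both vectors $u^*$ are $O(\rho(A_1))$. Hence

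$$\|x_1-x_2\|=O\big(\|A_1-A_2\|+\rho(A_1)\big)=O(\|A_1-A_2\|).$$

Thus both conditions hold with a suitable $\gamma$. □

By Lemma 3.1, this proposition applies to every closed symmetric semialgebraic cone that contains a nonzero point. We now choose three particular cones. The first shows that the bound $\gamma=1/\mu$ of Proposition 2.1 has no polynomial or singly exponential replacement.

*Example 3.1* Let $n\ge9$, $N=n-6$ and $k=l=1$. Consider the quadratic system

$$\eta_1^2+\eta_2^2=1,\quad\eta_2\ge0,\quad2\eta_3=1,\quad\eta_{j+1}=\eta_j^2\ \ (3\le j<N),\quad\eta_N^2\le\eta_1^2,$$

in which each equation stands for two inequalities. With $\vartheta=2^{-2^{n-9}}$, its cone is

$$Z=\{(a,u):|a|\ge\vartheta\|(a,u)\|\}.$$

Every absolute row sum of the Hessian of $g-w^2$ is at most 4, so we may take $M=3$. Then $F$ has $4n-9$ components, with integer coefficients of absolute value at most 6. The Hessian of $f_*$ is $-6I$, and all other Hessians have their eigenvalues in $[2,10]$.

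Condition (H) holds, so the origin is stable. Let $(\delta,\epsilon,\gamma)$ be any admissible triple, and take $a=1$. For small $\mu$, problem $P_\delta(\mu A^a)$ has a strictly efficient solution with $\|\hat x\|\le\gamma\mu$. By Lemma 3.2, $(\mu,\hat u)\notin Z$. Hence $\mu<\vartheta(\mu+\gamma\mu)$, that is,

$$\gamma>2^{2^{n-9}}-1 .$$

The second cone shows that the size of the index set in [5, Proposition 3.7] cannot be bounded in terms of the dimension.

*Example 3.2* Let $k=l=1$ and $N=3$, so that $n=9$. For an integer $J\ge1$, consider the quadratic system

$$\eta_1^2+\eta_2^2=1,\qquad\eta_2\ge0,\qquad0\le\eta_3\le1,\qquad\eta_2^2\le(J\eta_3-i)^2\quad(i=0,\dots,J).$$

Some $i$ satisfies $|J\eta_3-i|\le1/2$, so $\eta_2\le1/2$ on $V$. Thus $(a,2|a|)\notin Z$ for $a\ne0$, and the origin is stable.

Now delete the inequality with index $i$. The value $\eta_3=i/J$ is then compatible with every point of the half circle, so the cone becomes $\mathbb R^2$. Apply Lemma 3.2 to the reduced system, with the same $M$ and with $a=1$. For any $\Gamma$ and $\delta$ and all small $\mu$, every point of norm at most $\Gamma\mu$ can be strictly improved in all the remaining perturbed objectives. The same is then true for each subfamily of them. Hence every subfamily of $F$ for which the origin is stable contains all $J+1$ objectives that come from the last group of inequalities.

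Before turning to the third cone, we prove upper bounds. They show in particular that the growth in Example 3.1 is of the worst possible type.

**Proposition 3.2** *Deciding whether a rational point is stable for polynomial objectives with rational coefficients belongs to ∀∃∀ℝ. If the input has length $L$ and the point is stable, then some admissible triple has $1/\delta$, $1/\epsilon$ and $\gamma$ at most $2^{2^{L^{O(1)}}}$.*

*Proof* For $\delta,\epsilon>0$, let $\Phi(\delta,\epsilon)$ state that $(\delta,\epsilon,1/\epsilon)$ is admissible. A radius $\delta$ belongs to an admissible triple if and only if $\Phi(\delta,\epsilon)$ holds for all small $\epsilon>0$.

The statement $\Phi$ is a formula of polynomial length with prefix $\forall A_1,A_2\ \exists x_0,x_1,x_2\ \forall x$. Its quantifier-free part says that, if $\|A_1\|,\|A_2\|<\epsilon$, then:

- the points $x_0,x_1,x_2$ are feasible;
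- $\epsilon\|x_0-\bar x\|\le\|A_1\|$ and $\epsilon\|x_1-x_2\|\le\|A_1-A_2\|$;
- $x$ is not a feasible rival of $\bar x$ for $0$, of $x_0$ or $x_1$ for $A_1$, or of $x_2$ for $A_2$.

After squaring, the comparisons of norms are Boolean combinations of polynomial inequalities.

Apply Proposition 2.3, which gives a power of two $B=2^{L^{O(1)}}$, and let

$$\Omega=\{(\delta,\epsilon):0<\delta\le2^{-4B},\ 0<\epsilon\le\delta^{2B}\}.$$

Take a nonzero polynomial of the quantifier-free formula. Among its monomials $\delta^i\epsilon^j$, select the one with the least $j$ and then the least $i$. On $\Omega$, every other monomial is at most $\delta$ times the selected one. Since $(B+1)^22^B\delta<1$, the polynomial has constant sign on $\Omega$. Hence $\Phi$ has a constant truth value on $\Omega$, and this value is true exactly when $\bar x$ is stable.

Stability is therefore equivalent to $\Phi(2^{-4B},2^{-8B^2})$, which proves the second assertion. Both arguments arise from $1/2$ by polynomially many squarings. We introduce the intermediate values in the first universal block and take their defining equations as a hypothesis. This gives an equivalent ∀∃∀ sentence, computable in polynomial time. □

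**Proposition 3.3** *Deciding whether the origin is stable is ∀∃∀ℝ-complete for unconstrained problems with quadratic objectives and integer coefficients, where $n$ and $p$ are part of the input. Hardness holds when one objective is concave, all others are strongly convex, and the origin is known to be locally strictly efficient.*

*Proof* Membership follows from Proposition 3.2. For hardness, take a sentence (1) and put $k=l+1$. For $a\in\mathbb R^k\setminus\{0\}$ and $\xi\in\mathbb R$, define

$$\Theta(a,\xi)=\frac{8\chi}{(1+\chi)^2}-1,\qquad\text{where }\chi=\frac{l\xi^2}{\|a\|^2}.$$

This function takes values in $[-1,1]$, and it attains all of them as $\chi$ runs through $[0,1]$. It is unchanged when $(a,\xi)$ is multiplied by a nonzero number. Put

$$\alpha(a)=\big(\Theta(a,a_j)\big)_{j=1}^l,\qquad\beta(a,u)=\big(\Theta(a,u_{k+j})\big)_{j=1}^l .$$

For each $a\ne0$, the map $\beta(a,\cdot)$ is onto $[-1,1]^l$. So is the map $\alpha(\cdot)$: for any $\chi_1,\dots,\chi_l\in[0,1]$, take $a_j=\sqrt{\chi_j/l}$ and choose $a_{l+1}$ so that $\|a\|=1$.

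Let $V_0$ be the set of vectors $(a,u,\alpha,\beta,\zeta)$ with all entries in $[-1,1]$ such that

$$\|a\|^2+\|u\|^2=1,\qquad u_r\ge0,\qquad\|a\|^2P(\alpha,\beta,\zeta)\le0,$$

and, for $1\le j\le l$,

$$(\alpha_j+1)(la_j^2+\|a\|^2)^2=8la_j^2\|a\|^2,\qquad(\beta_j+1)(lu_{k+j}^2+\|a\|^2)^2=8lu_{k+j}^2\|a\|^2 .$$

This set is nonempty: take $a=0$, $u=(0,\dots,0,1)$, $\zeta=0$ and all $\alpha_j=\beta_j=-1$. Lemma 3.1 converts it in polynomial time into a quadratic system. For $a\ne0$, the cone of this system satisfies

$$(a,u)\in Z\iff\exists\zeta\in[-1,1]^l:\ P\big(\alpha(a),\beta(a,u),\zeta\big)\le0 .$$

By the two surjectivity statements, (H) is equivalent to (1). The objectives (6) are computable in polynomial time, so Proposition 3.1 completes the reduction. □

**Corollary 3.1** *Suppose that a polynomial-time algorithm assigns to each problem in Proposition 3.3 an ∃∀∃ sentence over the reals that is true exactly when the origin is stable. Then ∀∃∀ℝ = ∃∀∃ℝ.*

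*Proof* By the hardness part of Proposition 3.3, ∀∃∀ℝ ⊆ ∃∀∃ℝ. Taking complements gives the reverse inclusion. □

*Remark 3.1* Corollary 3.1 covers the usual forms of second-order criteria, provided that they can be written down in polynomial time. One such form is "some weights work for all critical directions", and another is "every critical direction has suitable weights". Unless the two classes coincide, no such criterion characterizes stability for our problems. By part 3 of Proposition 3.1, the hardness also persists if condition b) is dropped, or if strict efficiency is replaced by Pareto or weak efficiency.

## 4 Conclusions

For strongly convex quadratic objectives, stability of an unconstrained point is decided by a linear program. Its constant is controlled by the least Hessian eigenvalue, and $n+1$ objectives account for it. One concave objective changes all three conclusions. The constant can be doubly exponential, the number of objectives needed is unbounded in a fixed dimension, and the decision problem becomes ∀∃∀ℝ-hard. Under the local reading of the definition, it is then as hard as for arbitrary polynomial objectives.

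Our construction uses a growing number of objectives, and its nonconvex objective is concave in every direction. We leave open the complexity of stability for a fixed number of objectives, and for one nonconvex objective with a single negative eigenvalue.
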